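\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\ite}[2]{#1^{\circ #2}}
\newcommand{\xf}{x^{*}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\e}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\cm}{\chi_{-}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{The Optimal Constant Gain of Predictive Feedback Chaos Control\\ for Long Periodic Orbits of Interval Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive feedback control turns unstable periodic orbits into attractors by means of a single gain. It has been asked how this gain should be chosen when control is switched on at a random point of the attractor. We answer this question for large target period $p$ and for interval maps with a distortion bound, an exponential covering property, and a mixing invariant measure with a H\"older bound. A constant gain can give convergence in subexponential time only if it equals $e^{-\chi p+o(p)}$, where $\chi$ is the Lyapunov exponent. If the finite-time Lyapunov exponents obey a nondegenerate central limit theorem, the best constant gain is $e^{-\chi p+O(\sqrt p)}$, and the least time in which a prescribed probability of convergence can be reached is $e^{\Theta(\sqrt p)}$. The upper and lower constants that we obtain in this exponent are both attained by tent maps with suitable initial distributions. The results apply to the return map on each band of almost every chaotic logistic map. Among the Collet--Eckmann logistic maps with a single band, the standard test case $4x(1-x)$ is the only one whose optimal time stays bounded.
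\end{abstract}

\section{Introduction}

The unstable periodic orbits in a chaotic attractor form a large repertoire of regular motions, and chaos control aims at calling up one of them on demand. The method of Ott, Grebogi, and Yorke \cite{OGY} does this for an orbit that has been located beforehand. Predictive feedback control (PFC) \cite{SVL,Polyak} needs only the period $p$. It replaces a map $f$ by
\begin{equation}\label{eq:PFC}
g_\mu(x)=x+\mu\big(\ite fp(x)-x\big),
\end{equation}
which is also the simplest of the stabilizing transformations of Schmelcher and Diakonos \cite{SD}. Its performance depends on the gain $\mu$. Too large a gain destabilizes the orbits, and too small a gain makes convergence slow.

Bick, Timme, and Kolodziejski \cite{BTK} showed how to improve the gain online once the trajectory is near a stabilized orbit. They also introduced the probability of convergence from a random point of the attractor and computed it for the fixed points of $4x(1-x)$. They asked whether an optimal initial gain can be found for a given map, perhaps from global statistics of its periodic orbits. They also noted that PFC does not distinguish $p$ from its divisors, although this caused no harm in their simulations. Other work treats the asymptotic rate at a stabilized orbit and its deterioration with the period \cite{BKT}, the order in which orbits become stable as the gain decreases \cite{DSB}, and the stabilization of a given fixed point or cycle \cite{LF,BKR}. In numerical searches for periodic orbits, the best step size appears to scale exponentially with the period \cite{CD}. We know of no earlier theorem that determines the optimal gain, or the time to converge from a random state, as the period grows.

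Here we prove such a theorem for constant gains $0<\mu\le1$ and for the interval maps of Definition~\ref{def:adm}. The convergence time $T$ is governed by the number $\vt=\mu|(\ite fp)'(x_0)|$ at the switch-on state $x_0$. With high probability, a small $\vt$ leads in about $1/\vt$ steps to an orbit of minimal period $p$. A large $\vt$ forces the trajectory to travel to a less unstable orbit, and the journey takes at least a power of $\vt$, up to a polynomial factor in $p$. This singles out the gain $e^{-\chi p+o(p)}$, where $\chi$ is the Lyapunov exponent.

If $\log|(\ite fp)'(x_0)|$ has Gaussian fluctuations of size $\sigma\sqrt p$ with $\sigma>0$, then no constant gain can keep $\vt$ near one. Let $T_p^*(q)$ be the least time within which some constant gain gives convergence with probability $q$. We show that
\begin{equation}\label{eq:Intro}
2z_q\sigma\,\frac{\cm}{\chi}\;\le\;\liminf_{p\to\infty}\frac{\log T_p^*(q)}{\sqrt p}\;\le\;\limsup_{p\to\infty}\frac{\log T_p^*(q)}{\sqrt p}\;\le\;2z_q\sigma .
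\end{equation}
Here $\cm>0$ is the infimum of the Lyapunov exponents of periodic orbits, and $[-z_q,z_q]$ has standard normal probability $q$. Neither bound can be improved in general, because each is attained by tent maps with a suitable initial distribution. For other maps we do not determine the constant.

Section~2 fixes the assumptions and collects two lemmas. Section~3 contains the estimates for the convergence time and the proof of \eqref{eq:Intro}. In Section~4 we verify the hypotheses for the return map on each band of almost every chaotic logistic map, and show that $4x(1-x)$ is an exception to \eqref{eq:Intro} in that its variance vanishes. Section~5 gives exact limit laws for two families of tent maps, and Section~6 discusses what remains open.

\section{Preliminaries}

Let $I=[0,1]$ and let $f:I\to I$ be continuous. Suppose there is a finite set $\Cc\supset\{0,1\}$ such that $f$ is $C^1$ on the closure of each component of $I\setminus\Cc$, that $f'\ne0$ off $\Cc$, and that no point of $\Cc\setminus\{0,1\}$ is periodic. We write
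\[
L=\sup|f'|,\qquad S_n(x)=\log|(\ite fn)'(x)|,\qquad V_n=\bigcup_{i=0}^n\ite fi(\Cc).
\]
The open interval of radius $\rho$ about $y$ is denoted by $B(y,\rho)$. The notation $[x,y]$ does not presuppose $x\le y$.

We call a time $n\ge0$ \emph{$\rho$-regular} for $x$ if $x$ lies in an open interval $W\subset I$ such that $\ite fi(W)\cap\Cc=\emptyset$ for $0\le i<n$ and $\ite fn(W)=B(\ite fn(x),2\rho)$. In that case $J_n(x)$ denotes the part of $W$ that is mapped onto $B(\ite fn(x),\rho)$.

\begin{defn}\label{def:adm}
Let $m$ be a mixing $f$-invariant probability measure with $\log|f'|\in L^1(m)$. The pair $(f,m)$ is \emph{admissible} if there are constants $D,M\ge1$ and $\alpha>0$ with the following properties.
\begin{description}
\item[(A1)] If $n$ is $\rho$-regular for $x$, then $|S_n(y)-S_n(x)|\le\log D$ for all $y\in J_n(x)$.
\item[(A2)] If $J\subset I$ is an interval and $n\ge M\log(2/|J|)$, then $\ite fn(J)=I$.
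\item[(A3)] Every interval $J$ satisfies $m(J)\le M|J|^\alpha$.
\end{description}
\end{defn}

In this section and the next, $(f,m)$ is admissible. By (A2), an interval whose $n$-th image is not $I$ has length less than $2e^{-n/M}$. Together with (A1), this gives for every $\rho$-regular time
\begin{equation}\label{eq:Size}
\dist(x,\partial J_n(x))\ge\frac{\rho}{D}\,e^{-S_n(x)},\qquad |J_n(x)|\le2D\rho\,e^{-S_n(x)},\qquad |J_n(x)|<2e^{-n/M}.
\end{equation}
The two exponents that enter our results are
\[
\chi=\int\log|f'|\,dm,\qquad \cm=\inf\Big\{\frac{S_n(y)}{n}\ \Big|\ n\ge1,\ \ite fn(y)=y\Big\}.
\]

\begin{lem}\label{lem:Reg}
If $\dist(\ite fn(x),V_n)>2\rho$, then $n$ is $\rho$-regular for $x$. Moreover,
\[
\lim_{\rho\to0}\ \sup_{n\ge1}\ m\{x\mid n\text{ is not $\rho$-regular for }x\}=0 .
\]
\end{lem}

\begin{proof}
The case $n=0$ is clear. Suppose that $n\ge1$ is not $\rho$-regular for $x$. Consider the maximal open interval about $x$ whose images at times $0,\dots,n-1$ avoid $\Cc$. One of its endpoints $w$ satisfies $|\ite fn([x,w])|<2\rho$, and $\ite f{(n-j)}(w)\in\Cc$ for some $1\le j\le n$. If there is no such interval, the same holds with $w=x$. Since $\ite fn(w)\in V_j$, the first claim follows.

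Now fix $j_0$ and let $\rho<1/2$. If $j\le j_0$, then $\ite fn(x)$ is within $2\rho$ of $V_{j_0}$. If $j>j_0$, then $\ite f{(n-j)}(x)$ is within $2e^{-j/M}$ of $\Cc$. By invariance and (A3), the measure in question is at most
\[
\#V_{j_0}\,M(4\rho)^\alpha+\#\Cc\sum_{j>j_0}M\big(4e^{-j/M}\big)^\alpha .
\]
Choose $j_0$ large and then $\rho$ small.
\end{proof}

The next lemma compares an orbit segment with a periodic orbit. Closing arguments of this kind are standard in the study of Collet--Eckmann maps \cite{NS,RL}.

\begin{lem}\label{lem:Close}
We have $0<\cm\le\chi$. There is a constant $C$ such that, for $0<\rho\le1/4$,
\[
\dist(\ite fn(y),V_n)>2\rho\quad\Longrightarrow\quad S_n(y)\ge\cm n-C\log(1/\rho).
\]
\end{lem}

\begin{proof}
Let $\ite fn(y)=y$ and $\Lambda>\max\{1,e^{S_n(y)}\}$. For small $\delta$ and every $j$, an interval of length $\delta\Lambda^{-j}$ with endpoint $y$ is mapped by $\ite f{nj}$ to an interval of length at most $\delta$. Hence $\delta\Lambda^{-j}<2e^{-nj/M}$ for all $j$, so $\log\Lambda\ge n/M$. This proves $\cm\ge1/M$.

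For the implication, Lemma~\ref{lem:Reg} provides a closed interval $J\subset J_n(y)$ whose $n$-th image has length $\rho$. With $k=\lceil M\log(2/\rho)\rceil$ we have $\ite f{(n+k)}(J)=I$. Thus $J$ contains a fixed point $w$ of $\ite f{(n+k)}$, and
\[
\cm n\le S_{n+k}(w)\le S_n(y)+\log D+k\log L .
\]
Finally, take $\rho=n^{-2/\alpha}$. By (A3), the hypothesis of the implication then holds on a set of measure $1-o(1)$. The ergodic theorem gives $\cm\le\chi$.
\end{proof}

We now describe the control problem. Put $F=\ite fp$ and fix a gain $0<\mu\le1$, so that $g_\mu$ maps $I$ into itself. The controlled trajectory is $x_{j+1}=g_\mu(x_j)$. A fixed point $\xf$ of $F$ is \emph{stabilized} if $|g_\mu'(\xf)|\le1$. This implies
\begin{equation}\label{eq:Stab}
\mu|F'(\xf)|\le2 .
\end{equation}
Fix a tolerance $0<\e\le1/2$. If $(x_j)$ converges to a stabilized point $\xf$, its \emph{convergence time} is
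\[
T=\min\big\{j\ \big|\ |x_j-\xf|\le\e|x_0-\xf|\big\}.
\]
Otherwise we set $T=\infty$. The tolerance is relative because a typical $x_0$ is already exponentially close to some point of period $p$. Throughout, we write
\[
\vt=\mu|F'(x_0)|,\qquad \omega=\frac{\chi}{\cm}-1\ge0 .
\]

\section{Choosing the Gain to Accelerate Chaos Control}

\subsection{Capture by the nearest orbit}

We first show that, seen from a typical point, $F-\mathrm{id}$ is comparable to a linear function all the way to the next fixed point.

\begin{lem}\label{lem:Near}
For every $\eta>0$ there is a $K$ such that the following holds for all large $p$ and all $x_0$ outside a set of measure $\eta$. We have $F(x_0)\ne x_0$ and $|F'(x_0)|\ge1$. The first fixed point $\xf$ of $F$ in the direction of $F(x_0)-x_0$ has minimal period $p$, and
\begin{equation}\label{eq:Lin}
\frac1K\le\frac{F(x)-x}{|F'(x_0)|\,(\xf-x)}\le K\qquad\text{for all }x\in[x_0,\xf].\,\footnotemark
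\end{equation}
\end{lem}
\footnotetext{At $x=\xf$ the quotient is understood as a limit.}

\begin{proof}
Use Lemma~\ref{lem:Reg} to choose $\rho$ such that every time is $\rho$-regular outside a set of measure $\eta/3$. Put $k=\lceil M\log(4/\rho)\rceil$ and $s=p-k$. Then choose $\rho'>0$ so small that, for large $p$ and outside a further set of measure $\eta/3$,
\[
\dist(x_0,V_k)>3\rho',\qquad |F(x_0)-x_0|>\rho',\qquad |(\ite fk)'(\ite fs(x_0))|\ge\rho' .
\]
The first and third conditions can be met because $m$ is invariant and has no atoms. For the second, mixing implies that the law of $(x_0,F(x_0))$ tends to $m\times m$.

Suppose that these conditions hold and that $s$ is $\rho$-regular for $x_0$. Write $J=J_s(x_0)$ and $A=e^{S_s(x_0)}$. By \eqref{eq:Size}, $A\to\infty$ uniformly as $p\to\infty$, and $J\subset B(x_0,\rho'/2)$ for large $p$. Moreover,
\begin{equation}\label{eq:A}
\rho'A\le|F'(x_0)|\le L^kA,\qquad F\text{ is $DL^kA$-Lipschitz on }J.
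\end{equation}
On either side of $x_0$, the interval $J$ contains a closed interval whose $s$-th image has length $\rho/2$. By (A2), $F$ maps this interval onto $I$, so it contains a fixed point. Hence $\xf\in J$. The numerator and denominator in \eqref{eq:Lin} have the same sign, and the upper bound follows from \eqref{eq:A}.

For the lower bound, let
\[
E=\{x\in[x_0,\xf]\mid F(x)\in B(x_0,\rho')\}.
\]
This set contains $\xf$ but not $x_0$. For $x\in E$, Lemma~\ref{lem:Reg} shows that $k$ is $\rho'$-regular for $\ite fs(x)$. By \eqref{eq:Size}, the derivative of $\ite fk$ there has modulus at least $\rho'/D$. Thus $F$ is $C^1$ on $E$, with $|F'|\ge\rho'A/D^2$. A component of $E$ that does not contain $\xf$ would be mapped monotonically onto $B(x_0,\rho')$. It would therefore contain a fixed point, contrary to the choice of $\xf$. So $E$ is an interval ending at $\xf$, and for large $p$ the mean value theorem gives
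\[
|F(x)-x|\ge\frac{\rho'A}{2D^2}\,|x-\xf|\qquad(x\in E).
\]
On the rest of $[x_0,\xf]$ we have $|F(x)-x|\ge\rho'/2$, while $|x-\xf|\le2D\rho/A$. With \eqref{eq:A}, these estimates prove \eqref{eq:Lin}.

It remains to exclude proper divisors of $p$. Code orbits by the components of $I\setminus\Cc$. Cylinders of length $n$ are intervals shorter than $2e^{-(n-1)/M}$, so by (A3) the coded process has entropy $h>0$. If $\xf$ has period $d\le p/2$, then the first $s$ symbols of $x_0$ form a $d$-periodic word. This word is determined by $d$ and its first $\lfloor p/2\rfloor$ symbols. By the Shannon--McMillan--Breiman theorem, outside a set of measure $o(1)$ those symbols form one of at most $e^{0.6hp}$ words, and the $s$-cylinder of $x_0$ has measure at most $e^{-0.9hp}$. The exceptional set therefore has measure at most $o(1)+pe^{-0.3hp}$.
\end{proof}

\subsection{The distance to a stabilized orbit}

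If $\vt$ is large, the orbits next to $x_0$ are not stabilized. A less unstable orbit has to differ from that of $x_0$ during a final stretch of the period. The length of this stretch determines both how much expansion can be saved and how far away the orbit lies.

\begin{lem}\label{lem:Far}
Let $\kappa>0$ satisfy $\kappa\omega<1$. There is a constant $C$ such that the following holds for all $x_0$ outside a set whose measure tends to zero as $p\to\infty$. For every $\mu\in(0,1]$ with $\vt>p^C$, every stabilized point $\xf$ satisfies
\[
|\xf-x_0|\ge\mu\,p^{-C}\vt^\kappa .
\]
\end{lem}

\begin{proof}
Choose $\chi'>\chi$ with $\kappa(\chi'-\cm)\le\cm$, and put $\rho=p^{-3/\alpha}$. Abbreviate $S_n=S_n(x_0)$. With probability tending to one,
\begin{align}
\dist(\ite fn(x_0),V_p)&>3\rho&&(0\le n\le p),\label{eq:Avoid}\\
S_p-S_{p-n}&\le\chi'n+\log p&&(0\le n\le p).\label{eq:Tail}
\end{align}
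Indeed, by (A3), condition \eqref{eq:Avoid} fails with probability $O(p^2\rho^\alpha)=O(1/p)$. The sums in \eqref{eq:Tail} have the joint law of backward Birkhoff sums $\Sigma_n$ in the natural extension of $(f,m)$, and $\sup_n(\Sigma_n-\chi'n)$ is almost surely finite.

By \eqref{eq:Avoid}, all times up to $p$ are $\rho$-regular for $x_0$. Let $\xf$ be stabilized and put $a=\log(1/\mu)$. Let $s\le p$ be the largest time with $\xf\in J_s(x_0)$, and put $s=0$ if $\xf\notin J_0(x_0)=B(x_0,\rho)$, in which case we disregard all other times. Write $n=p-s$. We claim that
\begin{equation}\label{eq:Save}
S_s+\cm n\le a+O(\log p).
\end{equation}
If $\xf\notin J_0(x_0)$, this follows from \eqref{eq:Stab} and the definition of $\cm$. Otherwise $\dist(\xf,V_p)>2\rho$, so Lemma~\ref{lem:Close} applies to the orbit segment from $\ite fs(\xf)$ to $\xf$. With (A1) and \eqref{eq:Stab}, it gives
\[
a+\log2\ge S_p(\xf)\ge S_s-\log D+\cm n-O(\log p).
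\]
This proves \eqref{eq:Save}.

Since $\log\vt=S_p-a$, the estimates \eqref{eq:Save} and \eqref{eq:Tail} yield
\begin{equation}\label{eq:Length}
\log\vt\le(\chi'-\cm)\,n+O(\log p).
\end{equation}
If $C$ is large and $\vt>p^C$, then $n\ge1$. Hence either $|\xf-x_0|\ge\rho$ and $s=0$, or $\xf\notin J_{s+1}(x_0)$. In both cases $|\xf-x_0|\ge\rho e^{-S_s}/(DL)$, by \eqref{eq:Size}. Using \eqref{eq:Save} and then \eqref{eq:Length}, we obtain
\[
\log\frac{|\xf-x_0|}{\mu}\ge a-S_s-O(\log p)\ge\cm n-O(\log p)\ge\kappa\log\vt-O(\log p).
\]
The implied constants do not depend on $x_0$, $\xf$, or $\mu$.
\end{proof}

The two lemmas combine into a law for the convergence time.

\begin{thm}\label{thm:Time}
Let $(f,m)$ be admissible, let $\eta>0$, and let $\kappa>0$ satisfy $\kappa\omega<1$. There is a constant $K$ and, for all large $p$, a set $G_p$ with $m(G_p)\ge1-\eta$ such that the following holds for all $x_0\in G_p$, $\mu\in(0,1]$, and $\e\in(0,1/2]$.
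\begin{enumerate}
\item[(i)] If $\vt\le1/K$, the trajectory converges monotonically to a stabilized point of minimal period $p$, and
\[
\frac{\log(1/\e)}{K\vt}\le T\le\frac{K\log(1/\e)}{\vt}.
\]
\item[(ii)] For every value of $\vt$ we have $T\ge p^{-K}\vt^\kappa$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $G_p$ be the set on which Lemma~\ref{lem:Near}, with $\eta/2$, and Lemma~\ref{lem:Far} both apply. Let $K_0$ be the constant in \eqref{eq:Lin}. If $\vt\le1/(2K_0)$, then
\[
\frac12\le1-K_0\vt\le\frac{\xf-g_\mu(x)}{\xf-x}\le1-\frac{\vt}{K_0}\qquad\text{for }x\in[x_0,\xf].
\]
So the trajectory moves monotonically to $\xf$, and $g_\mu'(\xf)\in[1/2,1)$. Since $e^{-2t}\le1-t\le e^{-t}$ on $[0,1/2]$, claim (i) holds for any $K\ge2K_0$.

Each step of the controlled system has length at most $\mu$. A trajectory that converges to $\xf$ therefore has $T\ge|\xf-x_0|/(2\mu)$. For $\vt>p^C$, claim (ii) follows from Lemma~\ref{lem:Far}. For $\vt\le p^C$ it follows from $T\ge1$, provided $K\ge\kappa C$.
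\end{proof}

\begin{rem}
The set $G_p$ does not depend on the gain. A controller that measures $F'(x_0)$ may thus choose $\mu=1/(K|F'(x_0)|)$ and obtain $T\le K^2\log(1/\e)$ on $G_p$. The growth with $p$ found below is the price of fixing the gain before the state is known. Note also that a tolerance as small as $\exp(-p^{O(1)})$ changes the bounds on $\log T$ only by $O(\log p)$.
\end{rem}

\subsection{The optimal gain}

Let the switch-on state have a law $\nu$ that is absolutely continuous with respect to $m$, for example $\nu=m$. We say that $(f,m)$ \emph{fluctuates} if $(S_p-\chi p)/\sqrt p$ converges in law under $m$ to a centered Gaussian with variance $\sigma^2>0$. By Eagleson's theorem \cite{Eagleson}, the same limit then holds under $\nu$.

Let $\Phi$ be the standard normal distribution function. For $0<q<1$, define $z_q$ by $\Phi(z_q)-\Phi(-z_q)=q$, and put
\[
T_p^*(q)=\inf\big\{t\ \big|\ \nu(T\le t)\ge q\text{ for some }\mu\in(0,1]\big\}.
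\]

\begin{thm}\label{thm:Opt}
Let $(f,m)$ be admissible, let $\nu\ll m$, and fix the tolerance $\e$.
\begin{enumerate}
\item[(i)] Suppose that $p^{-1}\log(1/\mu_p)\to\gamma$. If $\gamma>\chi$, then $p^{-1}\log T\to\gamma-\chi$ in probability. If $\gamma<\chi$ and $\kappa\omega<1$, then $T\ge e^{\kappa(\chi-\gamma)p}$ with probability tending to one. Any gains that give $T\le e^{o(p)}$ with probability bounded away from zero satisfy $\mu_p=e^{-\chi p+o(p)}$.
\item[(ii)] Suppose that $(f,m)$ fluctuates. Then \eqref{eq:Intro} holds. Any gains that give $T\le e^{O(\sqrt p)}$ with probability bounded away from zero, in particular the optimal ones, satisfy $\mu_p=e^{-\chi p+O(\sqrt p)}$.
\item[(iii)] Suppose that $(f,m)$ fluctuates and that, for some $\xi\in\mathbb R$,
\begin{equation}\label{eq:Window}
\log(1/\mu_p)=\chi p+\xi\sigma\sqrt p+o(\sqrt p).
\end{equation}
Then for each $t>0$, all limit points of $\nu(T\le e^{t\sigma\sqrt p})$ lie between
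\[
\Phi(\xi)-\Phi(\xi-t)\qquad\text{and}\qquad\Phi(\xi+\omega t)-\Phi(\xi-t).
\]
\end{enumerate}
\end{thm}

\begin{proof}
Fix $\eta$ and $\kappa$. By absolute continuity we may assume $\nu(G_p)\ge1-\eta$. Theorem~\ref{thm:Time} gives a constant $C$ such that, on $G_p$, for all gains and all $\tau\ge0$,
\begin{equation}\label{eq:Sandwich}
-\tau+C\le\log\vt\le-C\quad\Longrightarrow\quad T\le e^\tau\quad\Longrightarrow\quad-\tau-C\le\log\vt\le\frac\tau\kappa+C\log p .
\end{equation}
Recall that $\log\vt=S_p(x_0)-\log(1/\mu)$. Claim (i) follows from \eqref{eq:Sandwich}, since $S_p/p\to\chi$ in probability and $\eta$ is arbitrary. For the case $\gamma<\chi$, apply \eqref{eq:Sandwich} with a slightly larger $\kappa$.

Under \eqref{eq:Window}, the quotient $\log\vt/(\sigma\sqrt p)$ is asymptotically normal with mean $-\xi$ and variance one. Taking $\tau=t\sigma\sqrt p$ and letting $\eta\to0$ and $1/\kappa\downarrow\omega$ proves (iii). The choice $\xi=z$ and $t=2z$, with $z>z_q$, gives the upper bound in \eqref{eq:Intro}.

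For the lower bound, suppose that $\nu(T\le e^{t\sigma\sqrt p})\ge q$ for some gains along a subsequence. By \eqref{eq:Sandwich}, with probability at least $q-\eta$ the sum $S_p$ lies in a deterministic interval of length
\[
(1+1/\kappa)\,t\sigma\sqrt p+O(\log p).
\]
The distribution functions converge uniformly, and a centered interval has the largest normal probability among intervals of its length. Letting $\eta\to0$ and $1/\kappa\downarrow\omega$ gives $(1+\omega)t\ge2z_q$, which is the lower bound. The same interval must lie within $O(\sqrt p)$ of $\chi p$, and this locates the gain.
\end{proof}

\section{Optimal PFC for the Logistic Map}

We now turn to $\ell_r(x)=rx(1-x)$ with $0<r\le4$. It is convenient to work with a class that also contains its return maps. By a \emph{CE map} we mean a $C^3$ interval map $f$ with the following properties. It has negative Schwarzian derivative and a single critical point $c$, which is a nondegenerate maximum. With $c_j=\ite fj(c)$, its domain is $I=[c_2,c_1]$. Every subinterval is eventually mapped onto $I$. Finally, the Collet--Eckmann condition holds, that is, $|(\ite fn)'(c_1)|$ grows exponentially.

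\subsection{Verifying the assumptions}

We use the following known facts \cite{KN,NS,RL,RLS}.

\begin{prop}\label{prop:CE}
Let $f$ be a CE map. There are constants $C,\delta>0$ and $0<\beta<1$ such that the following holds.
\begin{enumerate}
\item[(a)] For every interval $J$ with $|J|\le\delta$, the components of the $n$-th preimage of $J$ have length at most $C\beta^n$.
\item[(b)] There is an absolutely continuous invariant probability measure $m$ whose density lies in $L^s$ for some $s>1$. For continuous $\psi_1$ and Lipschitz $\psi_2$, the covariance of $\psi_1\circ\ite fn$ and $\psi_2$ is at most $C\beta^n\|\psi_1\|_\infty\|\psi_2\|_{\rm Lip}$ in modulus.
\end{enumerate}
\end{prop}

\begin{lem}\label{lem:CLT}
For a CE map, the pair $(f,m)$ is admissible, and $(S_p-\chi p)/\sqrt p$ converges in law to a centered Gaussian with some variance $\sigma^2\ge0$. If $\sigma=0$, there is a measurable $u$ with $\log|f'|-\chi=u\circ f-u$ almost everywhere with respect to $m$.
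\end{lem}

\begin{proof}
Condition (A1) is the Koebe principle \cite{dMvS}. All intervals of length $\delta$ cover $I$ after a fixed number of steps, so (a) gives (A2). Mixing and (A3) follow from (b) and H\"older's inequality.

Let $\phi=\log|f'|-\chi$, and let $P$ be the transfer operator with respect to $m$. The truncation $\phi_N=\max\{\phi,-N\}$ has Lipschitz norm $O(e^N)$. By (A3), $\|\phi-\phi_N\|_2$ is exponentially small in $N$. For $\bar\phi_N=\phi_N-\int\phi_N\,dm$, part (b) gives
\[
\|P^n\bar\phi_N\|_2^2\le\|\bar\phi_N\|_\infty\|P^n\bar\phi_N\|_1=O(Ne^N\beta^n).
\]
Taking $N$ to be a small multiple of $n$, we see that $u=\sum_{n\ge1}P^n\phi$ converges in $L^2(m)$. Gordin's theorem \cite{Gordin} now gives the Gaussian limit, with $\sigma=\|\phi+u-u\circ f\|_2$.
\end{proof}

\subsection{Rigidity of the case without fluctuations}

The next proof begins with the usual regularity argument for coboundaries, cf.~\cite{BHN}. Its conclusion parallels Zdunik's dichotomy for rational maps \cite{Zdunik}.

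\begin{lem}\label{lem:Sigma}
A CE map with $c_3\ne c_2$ has $\sigma>0$.
\end{lem}

\begin{proof}
Suppose $\sigma=0$. On a forward invariant set $G$ of full $m$-measure we have
\begin{equation}\label{eq:Cob}
u(\ite fn(x))=u(x)+S_n(x)-n\chi\qquad(n\ge0).
\end{equation}
By Lemma~\ref{lem:Reg}, for small $\rho$ the points with infinitely many $\rho$-regular times have measure at least $1/2$. For large $N$, one of them, say $x$, is a Lebesgue density point of $E=G\cap\{|u|\le N\}$. At its regular times, (A1) shows that $\ite fn(E\cap J_n(x))$ fills $B(\ite fn(x),\rho)$ up to length $o(1)$. By \eqref{eq:Cob}, the oscillation of $u$ on this set is at most $2N+2\log D$. Passing to a subsequence on which $\ite fn(x)$ converges, we find an open interval $Y$ that lies in $G$ up to a Lebesgue null set and on which $u$ is essentially bounded. Since an iterate of $f$ maps $Y$ onto $I$, the set $G$ has full Lebesgue measure.

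Call a point \emph{tame} if $u$ is essentially bounded near it. A point outside $\{c_j\mid j\ge1\}$ is the image of a point of $Y$ under an iterate that is a local diffeomorphism there. It is therefore tame, by \eqref{eq:Cob}. In particular $c$ is tame, since it is not periodic. On the other hand, no $c_j$ with $j\ge1$ is tame, because $S_j(x)\to-\infty$ as $x\to c$. Consequently, every preimage in the interior of $I$ of a point $c_j$ with $j\ge1$ belongs to the orbit of $c$.

Let $y\in(c,c_1)$ be the fixed point. If $c_3\ge y$, then $f$ maps each of $[c_2,y]$ and $[y,c_1]$ into the other, and neither ever covers $I$. So $c_2<c_3<y$. There is then a point $\hat c_2\in(y,c_1)$ with $f(\hat c_2)=f(c_2)=c_3$. Since $c_3\in(c_2,\hat c_2)$ and $c_3\ne c$, we have $c_4>c_3$, and there is a point $\hat c_3\ne c_3$ in $(c_2,\hat c_2)$ with $f(\hat c_3)=c_4$. Thus the distinct points $c_3$ and $c_4$ each have two preimages in the orbit of $c$. This is impossible, since a forward orbit contains at most one point with two preimages in it.
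\end{proof}

Almost every $r$ for which $\ell_r$ has no attracting cycle satisfies the Collet--Eckmann condition \cite{AM}, and these parameters have positive measure \cite{Jakobson}. For each Collet--Eckmann parameter, the attractor is a cycle of $n_0$ intervals, called \emph{bands}. The return map $\ite{\ell_r}{n_0}$ on any band is a CE map after an affine change of coordinates \cite{dMvS}. Applying PFC with period $p$ to this return map is the same as applying it with period $n_0p$ to $\ell_r$.

\begin{thm}\label{thm:Log}
Let $\ell_r$ satisfy the Collet--Eckmann condition, and let $f$ be its return map on a band. Then $f$ is admissible, and it fluctuates for all but countably many $r$. Hence all conclusions of Theorems~\ref{thm:Time} and~\ref{thm:Opt} hold for almost every logistic map without an attracting cycle.

If there is a single band, then for every $0<q<1$,
\[
\log T_p^*(q)=\Theta(\sqrt p)\quad\text{if }r<4,\qquad T_p^*(q)=O(1)\quad\text{if }r=4 .
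\]
\end{thm}

\begin{proof}
The equation $c_3=c_2$ forces the critical orbit of $\ell_r$ to be finite, which happens for countably many $r$. With a single band it forces $c_2=0$, that is, $r=4$. Now apply Lemmas~\ref{lem:CLT} and~\ref{lem:Sigma}.

For $r=4$, the substitution $x=\sin^2t$ gives
\[
|F'(x)|=2^p\sqrt{\frac{F(x)(1-F(x))}{x(1-x)}} .
\]
So, with probability as close to one as we wish, $2^{-p}|F'(x_0)|\in[1/R,R]$ for a constant $R$ independent of $p$. By Theorem~\ref{thm:Time}(i), the gain $\mu=2^{-p}/(KR)$ then gives $T\le K^2R^2\log(1/\e)$.
\end{proof}

\section{Exact Results for Tent Maps}

The gap in \eqref{eq:Intro} comes from the trajectories with large $\vt$. We show that they can behave in both extreme ways. They may never converge, or they may reach a stabilized orbit as quickly as Lemma~\ref{lem:Far} allows.

For $1/2<b<1$, let $f(x)=x/b$ on $[0,b]$ and $f(x)=(1-x)/(1-b)$ on $[b,1]$. Let $m$ be Lebesgue measure and put $\lambda=b/(1-b)$. Code the two branches by $0$ and $1$. The symbols are independent, so $(f,m)$ is admissible and fluctuates, with
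\[
\cm=\log(1/b),\qquad\chi=\cm+(1-b)\log\lambda,\qquad\sigma^2=b(1-b)\log^2\lambda .
\]
A \emph{lap} $Z$ is a maximal interval of monotonicity of $F$. It is mapped affinely onto $I$. Its \emph{level} $N$ is the number of ones in its itinerary. Then $|Z|=b^{p-N}(1-b)^N$, and $F$ decreases on $Z$ exactly when $N$ is odd. We put $\vt(Z)=\mu/|Z|$, so that
\begin{equation}\label{eq:Slope}
g_\mu'=1-\mu\pm\vt(Z)\quad\text{on }Z .
\end{equation}
The common endpoint of two adjacent laps is mapped to $b$ exactly once. Their itineraries therefore differ in exactly one symbol, and their values of $\vt$ differ by a factor $\lambda$.

\subsection{Trapping by new chaos}

\begin{lem}\label{lem:Trap}
Let $\lambda\le1.04$. If $x_0\in[0.4,0.6]$ lies in a lap with $\vt(Z)\ge3$, then the trajectory remains in an interval on which $|g_\mu'|>1$. In particular, $T=\infty$.
\end{lem}

\begin{proof}
We construct a point $w\ge x_0$ such that $[0,w]$ is invariant under $g_\mu$ and $[x_0,w]$ is covered by laps with $\vt>2$. Let $Z_0,Z_1,\dots$ be the laps from $x_0$ to the right. If all have $\vt>2.17$, take $w=1$. Otherwise let $Z_j$ be the first with $\vt\le2.17$. Then $j\ge2$, and the laps up to $Z_{j+1}$ have $\vt>2.17/\lambda^2>2$.

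Let $Z=[u,v]$ be the one of $Z_{j-1},Z_j$ on which $F$ decreases. Then $u\ge0.4$. Put $u'=g_\mu(u)=u+\mu(1-u)$. For $x\le u$ we have $g_\mu(x)\le(1-\mu)u+\mu=u'$, and $g_\mu$ decreases on $Z$. So $g_\mu\le u'$ on $[0,v]$. If $u'\le v$, take $w=v$.

If $u'>v$, let $Z'$ be the lap after $Z$. It satisfies $\vt(Z')\le2.17\lambda$, and $F(x)=\vt(Z')(x-v)/\mu$ on $Z'$. Since
\[
\frac{\vt(Z')}{\mu}(u'-v)=\vt(Z')(1-u)-\frac{\vt(Z')}{\vt(Z)}\le0.6\cdot2.17\lambda-\frac1\lambda<0.4,
\]
we have $u'\in Z'$ and $F(x)<x$ on $[v,u']$. Thus $w=u'$ works.

The argument uses only that the laps are full, alternate in orientation, and have adjacent length ratio at most $\lambda$. It therefore applies after the reflection $x\mapsto1-x$ and gives a corresponding point $w'\le x_0$. The interval $[w',w]$ is invariant, and $|g_\mu'|>1$ on it by \eqref{eq:Slope}.
\end{proof}

\subsection{Drift to a stabilized orbit}

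Call a gain \emph{tuned} if $\mu=\frac12b^{p-N_0}(1-b)^{N_0}$ for an odd $N_0\le p$. Consecutive tuned gains differ by the factor $\lambda^2$. They can therefore realize \eqref{eq:Window} for every $\xi$, as well as every exponent $\gamma\in(\cm,\chi)$.

\begin{lem}\label{lem:Drift}
Let $\lambda\ge100$, let $x_0$ be uniform on $[0,0.4]$, and let $\kappa'>1/\omega$. There is a constant $C$ such that, for any sequence of tuned gains, the probability that both $\vt>1/2$ and $T>p^C\vt^{\kappa'}$ tends to zero.
\end{lem}

\begin{proof}
Fix a lap $Z_0$ that meets $[0,0.4]$ and has level $N>N_0$. Let $R$ be the maximal interval containing $Z_0$ that is a union of laps of level greater than $N_0$. These laps have $\vt\ge\lambda/2\ge50$.

We first locate the right end of $R$. Let $s+1$ be the position of the $(N_0+1)$-th one in the itinerary of $Z_0$. Put $n=p-s$, and let $Y$ be the cylinder of the first $s$ symbols. Then
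\[
|Y|=2\mu b^{-n}\le1-b<0.01 .
\]
As $N_0$ is odd, $\ite fs$ decreases on $Y$. The rightmost lap of $Y$ therefore continues the itinerary with zeros only, and has level $N_0$. So the right end of $R$ lies in $Y$, and $R\subset[0,0.41]$.

The lap containing $0$ has level zero. Hence $R$ is bordered on both sides by laps of level $N_0$. These have length $2\mu$ and cannot be jumped over. On each of them, $g_\mu$ is affine with slope $1/2-\mu\in[0,1/2)$ and has a fixed point. A trajectory that leaves $R$ thus converges, and its error at least halves at each step.

Let $x_0$ be uniform on $Z_0$ and let $\tau$ be the exit time from $R$. Let $h_j$ be the density of $x_j$ on the event $\{\tau>j\}$, and put
\[
P_j=\int h_j,\qquad v_j=\sum_{Z\subset R}\Var_{\operatorname{int}Z}h_j ,
\]
where $\Var$ denotes total variation. Then $v_0=0$. We follow Lasota and Yorke \cite{LY}. For $h\ge0$,
\[
\Var_{\mathbb R}(h1_Z)\le2\Var_{\operatorname{int}Z}h+\frac2{|Z|}\int_Zh .
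\]
Transport by the affine map $g_\mu|_Z$ divides the variation by $|g_\mu'|\ge\vt(Z)-1$, and restriction to $R$ does not increase it. Therefore
\[
v_{j+1}\le\frac2{49}\,v_j+\frac{100}{49\mu}\,P_j,\qquad\text{and so}\qquad\sum_{j<i}v_j\le\frac3\mu\sum_{j<i}P_j\quad\text{for all }i .
\]
The function $F-1/2$ is bounded by $1/2$ and has mean zero on every lap. The laps in $R$ have length at most $\mu/50$. Thus $|\int(F-1/2)h_j|\le\mu v_j/100$. It follows that
\[
|Y|+\mu\ \ge\ \mathbb E\,(x_{\min\{\tau,i\}}-x_0)=\mu\sum_{j<i}\int(F(x)-x)\,h_j(x)\,dx\ \ge\ \mu\,(0.5-0.41-0.03)\sum_{j<i}P_j .
\]
Letting $i\to\infty$ gives $\mathbb E\,\tau\le50\,e^{\cm n}$. So $\tau\le50p\,e^{\cm n}$ outside a fraction $1/p$ of $Z_0$.

The last $n$ symbols of $Z_0$ contain exactly $N-N_0=\log(2\vt)/\log\lambda$ ones. Fix $\delta\in(0,1)$. By the strong law of large numbers, with probability tending to one every final block of length $i\le p$ contains at least $(1-\delta)(1-b)i-\log p$ ones. Since $\omega=(1-b)\log\lambda/\cm$, this gives
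\[
\cm n\le\frac{\log\vt}{(1-\delta)\omega}+O(\log p).
\]
Finally, $|F(x_0)-x_0|\ge1/p$ with probability tending to one. Then $|x_0-\xf|\ge1/(p(L^p+1))$, so $T\le\tau+O(p)$. Choose $\delta$ with $(1-\delta)\omega\kappa'\ge1$.
\end{proof}

We can now see that the general bounds are sharp.

\begin{thm}\label{thm:Tent}
Let $f$ be the tent map above, and let $t>0$ and $0<q<1$.
\begin{enumerate}
\item[(i)] Let $1<\lambda\le1.04$ and let $\nu$ be uniform on $[0.4,0.6]$. For gains satisfying \eqref{eq:Window},
\[
\nu(T<\infty)\to\Phi(\xi),\qquad\nu(T\le e^{t\sigma\sqrt p})\to\Phi(\xi)-\Phi(\xi-t).
\]
Moreover, $\log T_p^*(q)/\sqrt p\to2z_q\sigma$.
\item[(ii)] Let $\lambda\ge100$ and let $\nu$ be uniform on $[0,0.4]$. For tuned gains satisfying \eqref{eq:Window},
\[
\nu(T<\infty)\to1,\qquad\nu(T\le e^{t\sigma\sqrt p})\to\Phi(\xi+\omega t)-\Phi(\xi-t).
\]
Moreover, $\log T_p^*(q)/\sqrt p\to2z_q\sigma\cm/\chi$. For tuned gains with $p^{-1}\log(1/\mu_p)\to\gamma\in(\cm,\chi)$, we have $p^{-1}\log T\to(\chi-\gamma)/\omega$ in probability.
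\end{enumerate}
\end{thm}

\begin{proof}
By the central limit theorem, $\log\vt$ lies in any given bounded interval with probability tending to zero. Theorem~\ref{thm:Time}(i) describes the event that $\log\vt$ is very negative.

In case (i), Lemma~\ref{lem:Trap} replaces the upper bound on the right of \eqref{eq:Sandwich} by $\log3$. The proof of Theorem~\ref{thm:Opt} then applies with $\omega$ replaced by zero, and gives all three limits.

In case (ii), Lemma~\ref{lem:Drift} and Theorem~\ref{thm:Time}(ii) show that, with high probability, $\vt>1/2$ implies
\[
\kappa\log\vt-O(\log p)\le\log T\le\kappa'\log\vt+O(\log p)
\]
for any fixed $\kappa<1/\omega<\kappa'$. This gives the limit laws. To reach the lower bound in \eqref{eq:Intro}, take $z>z_q$, $t=2z/(1+\omega)$, and $\xi=t-z$. The limiting probability is then $\Phi(z)-\Phi(-z)>q$.
\end{proof}

\section{Discussion}

For admissible interval maps and long periods, the question of \cite{BTK} has a positive answer. The Lyapunov exponent of the attractor fixes the optimal constant gain on the exponential scale. When the map fluctuates, the variance and the least unstable periodic orbits bound the best convergence time from both sides. These quantities are properties of $f$ and do not depend on the target period. When $\vt$ is small, the limit has minimal period $p$ with high probability, so no separate mechanism against divisors is needed in that regime.

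The results also show what a local analysis misses. In dimension one, each orbit with negative multiplier becomes superattracting for a suitable gain. Yet for a fluctuating map no single gain is fast on a fixed fraction of the attractor. This cannot be seen in experiments on $4x(1-x)$, whose expansion rate does not fluctuate. Lemma~\ref{lem:Trap} adds that stabilized orbits near the initial state do not guarantee convergence, since the control can confine the trajectory to an interval on which it is itself expanding.

Several questions remain open. We have not determined the constant in \eqref{eq:Intro} for any logistic map, and the tent maps suggest that it depends on fine properties of the least unstable orbits. Our lower bounds concern a positive gain that is switched on once and then kept constant. They do not cover restarts or gains that vary in time. Finally, the proofs use the order of the interval. In higher dimensions the stable directions and the choice of the stabilizing matrix enter as well, and the optimal gain is not determined here.

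\begin{thebibliography}{99}

\bibitem{AM} A.~Avila and C.~G. Moreira, Statistical properties of unimodal maps: the quadratic family, \emph{Ann. of Math.} 161 (2005), 831--881.

\bibitem{BKT} C.~Bick, C.~Kolodziejski, and M.~Timme, Controlling chaos faster, \emph{Chaos} 24 (2014), 033138; arXiv:1402.4763.

\bibitem{BTK} C.~Bick, M.~Timme, and C.~Kolodziejski, Adapting predictive feedback chaos control for optimal convergence speed, \emph{SIAM J. Appl. Dyn. Syst.} 11 (2012), 1310--1324; arXiv:1201.1456.

\bibitem{BKR} E.~Braverman, C.~Kelly, and A.~Rodkina, Stabilization of cycles with stochastic prediction-based and target-oriented control, arXiv:2012.11086.

\bibitem{BHN} H.~Bruin, M.~Holland, and M.~Nicol, Liv\v{s}ic regularity for Markov systems, \emph{Ergodic Theory Dynam. Systems} 25 (2005), 1739--1765.

\bibitem{CD} J.~J. Crofts and R.~L. Davidchack, Efficient detection of periodic orbits in chaotic systems by stabilizing transformations, \emph{SIAM J. Sci. Comput.} 28 (2006), 1275--1288.

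\bibitem{DSB} F.~K. Diakonos, P.~Schmelcher, and O.~Biham, Systematic computation of the least unstable periodic orbits in chaotic attractors, \emph{Phys. Rev. Lett.} 81 (1998), 4349--4352.

\bibitem{Eagleson} G.~K. Eagleson, Some simple conditions for limit theorems to be mixing, \emph{Teor. Veroyatnost. i Primenen.} 21 (1976), 653--660.

\bibitem{Gordin} M.~I. Gordin, The central limit theorem for stationary processes, \emph{Soviet Math. Dokl.} 10 (1969), 1174--1176.

\bibitem{Jakobson} M.~V. Jakobson, Absolutely continuous invariant measures for one-parameter families of one-dimensional maps, \emph{Comm. Math. Phys.} 81 (1981), 39--88.

\bibitem{KN} G.~Keller and T.~Nowicki, Spectral theory, zeta functions and the distribution of periodic points for Collet--Eckmann maps, \emph{Comm. Math. Phys.} 149 (1992), 31--69.

\bibitem{LY} A.~Lasota and J.~A. Yorke, On the existence of invariant measures for piecewise monotonic transformations, \emph{Trans. Amer. Math. Soc.} 186 (1973), 481--488.

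\bibitem{LF} E.~Liz and D.~Franco, Global stabilization of fixed points using predictive control, \emph{Chaos} 20 (2010), 023124.

\bibitem{dMvS} W.~de Melo and S.~van Strien, \emph{One-Dimensional Dynamics}, Springer, 1993.

\bibitem{NS} T.~Nowicki and D.~Sands, Non-uniform hyperbolicity and universal bounds for S-unimodal maps, \emph{Invent. Math.} 132 (1998), 633--680.

\bibitem{OGY} E.~Ott, C.~Grebogi, and J.~A. Yorke, Controlling chaos, \emph{Phys. Rev. Lett.} 64 (1990), 1196--1199.

\bibitem{Polyak} B.~T. Polyak, Stabilizing chaos with predictive control, \emph{Autom. Remote Control} 66 (2005), 1791--1804.

\bibitem{RL} J.~Rivera-Letelier, Asymptotic expansion of smooth interval maps, \emph{Ast\'erisque} 416 (2020), 33--63.

\bibitem{RLS} J.~Rivera-Letelier and W.~Shen, Statistical properties of one-dimensional maps under weak hyperbolicity assumptions, \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 47 (2014), 1027--1083.

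\bibitem{SD} P.~Schmelcher and F.~K. Diakonos, General approach to the localization of unstable periodic orbits in chaotic dynamical systems, \emph{Phys. Rev. E} 57 (1998), 2739--2746.

\bibitem{SVL} M.~de Sousa Vieira and A.~J. Lichtenberg, Controlling chaos using nonlinear feedback with delay, \emph{Phys. Rev. E} 54 (1996), 1200--1207.

\bibitem{Zdunik} A.~Zdunik, Parabolic orbifolds and the dimension of the maximal measure for rational maps, \emph{Invent. Math.} 99 (1990), 627--649.

\end{thebibliography}

\end{document}
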